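# How Many Sensor Locations Does Optimal Network Monitoring Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator randomizes the placement of $r$ sensors to protect components with heterogeneous security levels, where $r$ is less than the minimum set cover size $n^*$. We ask how many distinct locations an exactly optimal strategy must use. In general, this number can be quadratic in the number of components. For classes of systems closed under deleting locations and components, we show that it is bounded by a function of $n^*$ if and only if the class excludes three patterns of some order: co-matchings, double ladders, and near-pencils. In that case $(n^*)^{O(r)}$ locations suffice, although a polynomial in $n^*$ need not. If each component can be monitored from at most $d\ge2$ locations, with $d$ fixed, then every optimal strategy uses $O(n^*+r^{d-1})$ locations. This order is best possible for all $r<n^*$.

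## I. Introduction

A randomized monitoring strategy deploys only a few sensors at a time, but every location that it might select has to be kept accessible and ready. The set of these locations is called the *node basis* of the strategy [1], [2].

Milošević, Dahan, Amin, and Sandberg [1] use its size to compare strategies for systems with heterogeneous security levels. On their water network, approximate strategies built from covering sets use at most 20 locations, while column generation and multiplicative weights use up to 180. They also suggest capping the node basis to trade security for simplicity. Their experiments leave open whether large node bases come from the algorithms or from optimality itself. We therefore ask: *if a few locations can cover a system, when are a few locations enough to monitor it optimally?*

#### Our contributions

First, we show that the immediate bound of $r$ locations per component is tight up to a constant factor. An optimal strategy may thus need far more locations than there are components.

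Second, we characterize the hereditary classes of systems in which, for all security levels, some optimal strategy has a node basis bounded in terms of $n^*$. Exactly three patterns obstruct such a bound. Excluding them gives the bound $(n^*)^{O(r)}$, and we show that the exponent cannot always be made independent of $r$.

Third, we consider systems in which each component can be monitored from at most $d$ locations. For fixed $d\ge2$, we determine the worst-case node basis size to be $\Theta(n^*+r^{d-1})$. The upper bound holds for every optimal strategy, whatever the size of the network.

#### Related work

Sampling gives $\epsilon$-optimal strategies with $O(\epsilon^{-2}\log m)$ sensor positionings, where $m$ is the number of components [3]. This gives no bound at $\epsilon=0$. Exactly optimal strategies supported within a minimum set cover are known for disjoint monitoring sets [1]. They are also known for identical security levels when the covering and packing numbers agree [1], [2].

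With one sensor and identical levels, the problem is fractional set cover. Füredi [4] bounds the support of an optimal fractional cover by $d$ times its weight. Gottlob, Lanzinger, Pichler, and Razgon [5] treat biclique-free systems. For each real $k$, they show that a fractional cover of weight at most $k$ can be replaced by one of bounded support and weight at most $k$. Their Example 2, our near-pencil, shows that this bound is not uniform as $k$ approaches 2. It therefore gives no bound in terms of $n^*$.

At the other extreme, where the sensors cover everything, our question concerns the union of all minimum covers. The theory of $\tau$-critical hypergraphs bounds its size by $O(r^{d-1})$ [6], [7]. For inclusion-minimal covers of size at most $r$, the worst-case order is $r^d$ [8]. Theorem 2 extends the order of magnitude in [6], [7] to weighted *partial* covers, and connects it with the linear bound in [4].

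Cheng, Mock, and Rossmanith [9] recently showed that excluding co-matchings and double ladders makes set cover fixed-parameter tractable. Our problem has a third obstruction. The Ramsey step in Lemma 3 is of the kind used in [9], [10].

#### Organization

Section II defines the problem and the three patterns. Section III states and discusses the results, and Section IV concludes. The proofs are in the Appendix.

## II. Problem Formulation

We use the model of [1]. A *system* has a finite set of components $\mathcal U$, a finite set of locations $\mathcal X$, and a nonempty monitoring set $U_x\subseteq\mathcal U$ for each $x\in\mathcal X$. We write $U_X=\bigcup_{x\in X}U_x$ and assume $U_{\mathcal X}=\mathcal U$. Let $n^*$ be the least size of a set $C$ with $U_C=\mathcal U$.

An *instance* also specifies security levels $\varphi_u\in[0,1)$ and a number of sensors $r$, with $1\le r<n^*$. A strategy $\sigma$ is a distribution on the set of positionings $\mathcal A=\{X\subseteq\mathcal X:|X|\le r\}$. The operator solves

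$$
z^*=\max_\sigma\min_{u\in\mathcal U}\Big(\varphi_u+(1-\varphi_u)\,\mathbb P_{X\sim\sigma}(u\in U_X)\Big).\tag{$\mathcal M$}
$$

The node basis $\mathcal X(\sigma)$ is the union of the positionings in the support of $\sigma$. We study

$$
\kappa^*=\min\{|\mathcal X(\sigma)|:\sigma\text{ is optimal for }(\mathcal M)\}.
$$

A system *contains* every system obtained from it by deleting locations and components, up to renaming. A class is *hereditary* if it is closed under containment. We write $[t]=\{1,\dots,t\}$. The three *obstructions of order* $t\ge2$ are as follows.

- **Co-matching.** The locations are $x_1,\dots,x_t$ and the components are $u_1,\dots,u_t$. Location $x_j$ monitors $u_i$ if and only if $i\ne j$.
- **Double ladder.** The locations are $x_1,\dots,x_t$ and the components are $u_i,v_i$ for $i\in[t-1]$. Location $x_j$ monitors $u_i$ if and only if $j\le i$, and monitors $v_i$ if and only if $j>i$.
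- **Near-pencil.** The monitoring sets are $U_{x_0}=\{u_1,\dots,u_t\}$ and $U_{x_i}=\{u_0,u_i\}$ for $i\in[t]$.

**Example 1.** Each obstruction has $n^*=2$, yet has $\kappa^*\ge t$ for one sensor and suitable security levels.

In the co-matching, set all levels to 0. To match the uniform strategy, the operator must miss each component with probability at most $1/t$. Only the uniform strategy does so.

In the double ladder, set $\varphi_{u_i}=1-1/(t-i)$ and $\varphi_{v_i}=1-1/i$. The uniform strategy achieves $1-1/t$. Any strategy that does as well monitors $u_i$ with probability at least $i/t$ and $v_i$ with probability at least $1-i/t$. These two events are disjoint for each $i$, so the strategy is uniform.

In the near-pencil, set all levels to 0. Giving probability $1/(2t-1)$ to each of $x_1,\dots,x_t$ and the rest to $x_0$ achieves $t/(2t-1)>1/2$. A strategy that omits some $x_i$ with $i\ge1$ never monitors $u_0$ and $u_i$ together, so it achieves at most $1/2$. ∎

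## III. Main Results

### A. Preliminaries

Given weights $w\in\mathbb R_{\ge0}^{\mathcal U}$, we call $X\in\mathcal A$ *$w$-optimal* if it maximizes $w(U_X)=\sum_{u\in U_X}w_u$. Our upper bounds start from two standard consequences of duality.

**Lemma 1.** *Every instance has the following properties.*

*(a) There is $w\ge0$ with $\max_{X\in\mathcal A}w(U_X)<w(\mathcal U)$ such that every optimal strategy is supported on $w$-optimal positionings.*

*(b) There is a strictly positive $w$ such that some optimal strategy is supported on $w$-optimal positionings.*

Our lower bounds use heterogeneous security levels to force many positionings into the support.

**Lemma 2.** *Let $\mathcal U^0$ be a nonempty set of "critical" components, and let $m_1,\dots,m_N$ be distinct "markers" in $\mathcal U\setminus\mathcal U^0$. Suppose that for each $i$, some positioning monitors $\mathcal U^0\cup\{m_j:j\ne i\}$. Then there are security levels, taking at most three values, for which the support of every optimal strategy includes such a positioning for each $i$.*

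### B. General Systems

Problem $(\mathcal M)$ is a matrix game with $|\mathcal U|$ columns, so some optimal strategy uses at most $|\mathcal U|$ positionings. Hence $\kappa^*\le r|\mathcal U|$. One might expect these positionings to share most of their locations, but they can be forced to be disjoint.

**Proposition 1.** *For all integers $q\ge r\ge2$, there is an instance with $r$ sensors, $|\mathcal U|=3r+4q-2$, and $\kappa^*=rq\ge r|\mathcal U|/7$. For $q=r$, it has $\kappa^*\ge|\mathcal U|^2/49$.*

### C. Structural Analysis

We next describe the systems without large obstructions. Fix a minimum set cover $C$. For each location $x$, choose an inclusion-minimal set $H(x)\subseteq C$ with $U_x\subseteq U_{H(x)}$, and call its members the *hubs* of $x$. A component $u\in U_x$ is *exposed at $x$* if some hub of $x$ does not monitor $u$. Moving a sensor from $x$ to one of its hubs can lose only components that are exposed at $x$.

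**Lemma 3.** *For each $t\ge2$ there is a constant $R_t$ with the following property. If the monitoring sets are pairwise incomparable and the system contains no obstruction of order $t$, then each component is exposed at no more than $R_t(n^*)^{t+1}$ locations.*

Now suppose that very many $w$-optimal positionings monitor different sets. Among them we find a large family that can all be moved to the same hubs, in two different ways. By Lemma 3, the components that the members lose in these moves overlap little. A weight count then shows that one of the two hub positionings beats the optimum. This contradiction gives our characterization.

**Theorem 1.** *For each $t\ge2$ there is a constant $c_t$ such that every instance whose system contains no obstruction of order $t$ satisfies*

$$
\kappa^*\le(n^*)^{c_tr}.
$$

*Consequently, the following are equivalent for a hereditary class of systems:*

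1. *Over all instances on the class, $\kappa^*$ is bounded by a function of $n^*$.*
2. *Over all instances on the class with $r=1$ and $n^*=2$, $\kappa^*$ is bounded.*
3. *For some $t$, the class contains no obstruction of order $t$.*

Thus, the simplest nontrivial instances decide the matter for every number of sensors. Condition 3 holds, for example, if the monitoring sets have bounded size, or if the location–component incidence graph has girth at least 8.

Heterogeneity is essential to this characterization. Consider components on a line, with intervals as monitoring sets. The covering and packing numbers agree, so identical security levels give $\kappa^*\le n^*$ by [1, Proposition 4]. However, every double ladder is an interval system, so heterogeneous levels make $\kappa^*$ unbounded already at $n^*=2$.

The bound in Theorem 1 is polynomial for each fixed number of sensors. No single polynomial works for all $r$.

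**Proposition 2.** *There is a constant $c>0$ and there are instances with arbitrarily large $n^*$, containing no obstruction of order 12, for which*

$$
\kappa^*\ge(n^*)^{c\log n^*/\log\log n^*}.
$$

### D. Special Case: Bounded Frequency

The *frequency* of a component is the number of locations that monitor it. For instance, a link that is observed only from its two endpoints has frequency 2. When frequencies are bounded, we obtain a sharp bound that applies to all optimal strategies.

**Theorem 2.** *Suppose that all frequencies are at most $d$, where $d\ge2$. Then every optimal strategy $\sigma$ satisfies, for every $\epsilon\in(0,1]$,*

$$
|\mathcal X(\sigma)|\le(1+\epsilon)\,d\,n^*+\frac{21}{\epsilon}\,r^{d-1}.
$$

*The same bound holds for the union of all $w$-optimal positionings, for any $w\ge0$ with $\max_{X\in\mathcal A}w(U_X)<w(\mathcal U)$.*

For links observed from their endpoints, every optimal strategy therefore uses $O(n^*)$ locations. Theorem 2 also recovers the order of magnitude in [6], [7], with larger constants. To see this, take a system with cover number $r$ and unit weights, and add a location that monitors only a new component of weight $1/2$. The $w$-optimal positionings are then exactly the minimum covers of the original system.

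The difficulty with general weights is that equally good positionings can value additional sensors very differently. The proof combines the usual search tree for hitting sets with an adaptive ordering of the positionings by this value.

Both terms in Theorem 2 are necessary.

**Proposition 3.** *Let $d\ge2$ and $1\le r<n$. Among the instances with $r$ sensors, $n^*=n$, and frequencies at most $d$, there is one with $\kappa^*=dn-1$ and one with*

$$
\kappa^*\ge\binom{\lfloor(r-1)/2\rfloor+d-1}{d-1}.
$$

For fixed $d$, the largest possible $\kappa^*$ is therefore $\Theta(n^*+r^{d-1})$. When $r^{d-1}=o(n^*)$, it is $(d+o(1))n^*$.

## IV. Conclusion

We determined the hereditary classes in which a small set cover guarantees an exactly optimal monitoring strategy on few locations. For bounded frequencies, we also found the worst-case number of locations up to a constant factor. In both settings, a cap on the node basis that is independent of the network size costs no security.

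These results are structural, and we do not give an algorithm for minimizing the node basis. The true growth of $\kappa^*$ in obstruction-free systems, between the bounds of Proposition 2 and Theorem 1, remains open.

## Appendix

### Proof of Lemma 1

(a) Let $\pi$ be an optimal attacker distribution on $\mathcal U$ in the matrix game $(\mathcal M)$, and set $w_u=\pi_u(1-\varphi_u)$. The payoff of $X$ against $\pi$ is $1-w(\mathcal U\setminus U_X)$. Every optimal strategy is supported on best responses to $\pi$, which are the $w$-optimal positionings. These leave weight $1-z^*$ unmonitored. This weight is positive because $r<n^*$ and all levels are below 1.

(b) Write $p_u(\sigma)=\mathbb P_{X\sim\sigma}(u\in U_X)$. A strategy is optimal exactly when $p_u(\sigma)\ge(z^*-\varphi_u)/(1-\varphi_u)$ for all $u$. Let $\sigma^*$ maximize $\sum_up_u(\sigma)$ subject to these constraints, and let $\lambda_u\ge0$ be optimal dual multipliers. Then $\sigma^*$ maximizes $\sum_u(1+\lambda_u)p_u(\sigma)$ over all strategies. Take $w_u=1+\lambda_u$. ∎

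### Proof of Lemma 2

Let $\delta=1/(2|\mathcal U^0|)$. Set $1-\varphi_u$ to 1 on $\mathcal U^0$, to $\delta$ on the markers, and to $\delta/N$ elsewhere. A uniform choice among the $N$ given positionings shows that $1-z^*\le\delta/N$.

Hence an optimal strategy misses each critical component with probability at most $\delta/N$, and each marker with probability at most $1/N$. It monitors all of $\mathcal U^0\cup\{m_j:j\ne i\}$ with probability at least $1-\frac1{2N}-\frac{N-1}N>0$. ∎

### Proof of Proposition 1

We use strict convexity, as in Behrend's construction [11]. Let $k=r-1$. The critical components are $a_0,\dots,a_k$, $b_1,\dots,b_{k+q}$, and $c_1,\dots,c_{k+2q}$. The markers are $m_1,\dots,m_q$. For $i\in[q]$ and $j\in[k]$, define two kinds of locations:

- $x_{ij}$ monitors $\{a_j,b_{j+i},c_{j+2i}\}$.
- $y_i$ monitors $a_0$, all $b_l$ with $l-i\notin[k]$, all $c_l$ with $l-2i\notin[k]$, and all markers except $m_i$.

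The positioning $X_i=\{y_i,x_{i1},\dots,x_{ik}\}$ misses only $m_i$.

Conversely, suppose that $X\in\mathcal A$ monitors all critical components. Because of $a_0,\dots,a_k$, it consists of one $y_i$ and one location $x_{i+\delta_j,j}$ for each $j$. To monitor the $b_l$ and $c_l$ that $y_i$ misses, both $j\mapsto j+\delta_j$ and $j\mapsto j+2\delta_j$ must permute $[k]$. Therefore

$$
2\sum_j\delta_j^2=\sum_j\big((j+2\delta_j)^2-2(j+\delta_j)^2+j^2\big)=0,
$$

so $X=X_i$. In particular, $r<n^*$. Lemma 2 forces all $q$ disjoint positionings $X_i$ into the support, and together they use all $rq$ locations. ∎

### Proof of Lemma 3

Write $n=n^*$. For each $x$, choose an inclusion-minimal set $K_x\subseteq U_x$ that lies in no other monitoring set. It exists by incomparability, and it is nonempty. For each $k\in K_x$, some location monitors $K_x\setminus\{k\}$ but not $k$. Since there is no co-matching of order $t$, we have $|K_x|<t$. List $K_x$ as $k_x^1,\dots,k_x^t$, with repetitions, and choose a hub $c_x^a\in H(x)$ that monitors $k_x^a$.

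By Ramsey's theorem, there is $R_t$ such that every coloring of the pairs of an $R_t$-element set with $4^{t+1}$ colors has a monochromatic $t$-element subset. Fix $u$ and $c\in C$ with $u\notin U_c$. It suffices to show that at most $R_tn^t$ locations $x$ satisfy both $u\in U_x$ and $c\in H(x)$.

Suppose otherwise. Then $R_t$ of these locations have the same tuple of hubs $(c^1,\dots,c^t)$. For each of them, minimality of $H(x)$ gives a component $b_x\in U_x\cap U_c$ that no other hub of $x$ monitors. Order these locations. Color a pair $x<y$ by recording which of $b_x,k_x^1,\dots,k_x^t$ lie in $U_y$, and which of $b_y,k_y^1,\dots,k_y^t$ lie in $U_x$.

Let $x_1<\dots<x_t$ be monochromatic, and write $b_i,k_i^a$ for the components chosen for $x_i$. Call a sequence of $t$ components *private* if its $i$th term is monitored by $x_j$ exactly when $j=i$.

By the choice of the sets $K_x$ and monochromaticity, there are indices $a,a'$ such that

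$$
k_i^a\notin U_{x_j}\ \text{ for } j>i,\qquad k_i^{a'}\notin U_{x_j}\ \text{ for } j<i.
$$

If neither sequence is private, then $x_j$ monitors $k_i^a$ exactly when $j\le i$, and monitors $k_{i+1}^{a'}$ exactly when $j>i$. This is a double ladder of order $t$. So one of the two sequences, say $(k_i^a)_i$, is private.

The location $c^a$ monitors this entire sequence. Since there is no near-pencil of order $t$, it must also monitor every component common to $x_1,\dots,x_t$. In particular, it monitors $u$, so $c^a\ne c$. Thus $c^a$ monitors none of the $b_i$, and so neither $b_1$ nor $b_t$ is common to $x_1,\dots,x_t$. By monochromaticity, $(b_i)_i$ is private. Now the locations $c,x_1,\dots,x_t$ and the components $u,b_1,\dots,b_t$ form a near-pencil, a contradiction. ∎

### Proof of Theorem 1

Repeatedly delete a location whose monitoring set is contained in that of another. This preserves $z^*$ and $n=n^*\ge2$, so we may assume that Lemma 3 applies. Put

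$$
\Delta=R_tn^{t+1},\qquad p=n^2(n+1)\Delta+1.
$$

Take $w>0$ from Lemma 1(b), and let $W=\max_{X\in\mathcal A}w(U_X)$. Every $w$-optimal positioning has exactly $r$ locations. Let $\mathcal F$ contain one $w$-optimal positioning for each set of components that such a positioning monitors. Some optimal strategy is supported on $\mathcal F$, so $\kappa^*\le r|\mathcal F|$. Since $r<n$, the stated bound follows once we prove

$$
|\mathcal F|\le n^r\,r!\,p^r.\tag{1}
$$

Suppose that (1) fails. Fix a hub $h(x)\in H(x)$ for each location. More than $r!p^r$ members of $\mathcal F$ have the same multiset of fixed hubs. The sunflower lemma [12] states that among more than $r!p^r$ sets of size $r$, there are $p+1$ whose pairwise intersections all coincide. We thus obtain positionings $X_i=Y\cup J_i$ for $i\in[p+1]$, where $Y,J_1,\dots,J_{p+1}$ are disjoint and all $J_i$ have the same multiset $Z$ of fixed hubs.

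Let $A=U_Y\cup U_Z$ and $P_i=U_{X_i}\setminus A$. Since $w(A)\le W$ and $w>0$, the set $P_i$ can be empty only if $U_{X_i}=A$. This happens for at most one index, which we discard.

The hubs of the locations in $J_i$ cover $P_i$, and they number at most $n$. Hence there are $x_i\in J_i$ and $c_i\in H(x_i)$ with

$$
w(P_i\cap U_{c_i})\ge w(P_i)/n>0.\tag{2}
$$

The pair $(h(x_i),c_i)$ takes the same value $(c,c')$ on a set $I$ of more than $(n+1)\Delta$ indices. Obtain $Z'$ from $Z$ by replacing one copy of $c$ with $c'$, and let $A'=U_Y\cup U_{Z'}$. Again $w(A')\le W$.

For $i\in I$, each location in $J_i$ has a hub in $Z$ and a hub in $Z'$. Every component of $U_{X_i}\setminus(A\cap A')$ is therefore exposed at some location of $J_i$. The sets $J_i$ are disjoint, so by Lemma 3 a component outside $A\cap A'$ lies in $U_{X_i}$ for at most $\Delta$ indices $i\in I$.

Let $\beta=W-w(A\cap A')$. Both $A\setminus A'$ and $A'\setminus A$ have weight at most $\beta$, and $\beta>0$ by (2). For each $i\in I$, inequality (2) gives

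$$
\begin{aligned}
\beta&\le w\big(U_{X_i}\setminus(A\cap A')\big)=w\big(U_{X_i}\cap(A\setminus A')\big)+w(P_i)\\
&\le w\big(U_{X_i}\cap(A\setminus A')\big)+n\,w\big(U_{X_i}\cap(A'\setminus A)\big).
\end{aligned}
$$

Summing over $I$ yields $|I|\beta\le(n+1)\Delta\beta$, a contradiction. This proves (1).

Finally, condition 3 implies condition 1 because $r<n^*$. Condition 1 implies condition 2 trivially, and condition 2 implies condition 3 by Example 1. ∎

### Proof of Proposition 2

For $D\ge2$, let $b=\lceil D\log_2D\rceil$, $h=bD$, and $k=h+2$. Choose a prime $M$ with $\max(k,2^b)<M\le2\max(k,2^b)$. A *word* is a binary string $a$ of length $h$. We also read it as $D$ blocks $a_1,\dots,a_D\in\{0,\dots,2^b-1\}$.

*Points and lines.* Let $P=\{0,\dots,k-1\}^D\times\mathbb F_M^2\subseteq\mathbb F_M^{D+2}$. For $j\in[D]$ and $0\le\alpha<2^b$, a *line of type* $(j,\alpha)$ is a nonempty intersection of $P$ with an affine line of direction $(e_j,\alpha,\alpha^2)$. Each line has $k$ points. These moment-curve directions are borrowed from high-girth constructions [13].

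Any three distinct directions are linearly independent. Indeed, a direction whose index $j$ occurs only once must have coefficient zero in a dependency, and directions with a common $j$ are independent by the Vandermonde determinant.

For each word $a$, let

$$
\Pi_a=\Big\{\Big(p,\sum_jp_ja_j,\sum_jp_ja_j^2\Big):p\in\{0,\dots,k-1\}^D\Big\}.
$$

For each $j$, this set is partitioned into $k^{D-1}$ lines of type $(j,a_j)$. A line of type $(j,\alpha)$ with two points in $\Pi_a$ has $\alpha=a_j$.

*Prefix sets.* Let $\Omega=\{0,1\}^{h+1}$. A *prefix set* consists of all strings in $\Omega$ with a given prefix. Any two prefix sets are nested or disjoint. For $i\in[h+1]$, let $B(a,i)$ be the prefix set of strings that first differ from the string $a1$ in position $i$. These sets partition $\Omega\setminus\{a1\}$. Each contains a string ending in 0, and $B(a,h+1)=\{a0\}$. Put $j(i)=\min(\lceil i/b\rceil,D)$.

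*The system.* There are three kinds of components:

- a critical pair $(s,a0)$ for each point $s$ and word $a$;
- a marker pair $m_a=(\mathbf0,a1)$ for each word $a$;
- a critical component $g_T$ for each set $T$ of at most four points that lies in no $\Pi_a$.

There are two kinds of locations:

- For each point $s$, a *point location* monitors the pairs in $\{s\}\times\Omega$ and all $g_T$ with $s\in T$.
- Whenever $B=B(a,i)$ and $\ell$ has type $(j(i),a_{j(i)})$ for some $a$ and $i$, a *line location* $(\ell,B)$ monitors the pairs in $\ell\times B$.

Set $r=|P|-k^{D-1}$.

*The node basis is large.* Given $a$, select all point locations outside $\Pi_a$. For each $i\in[h+1]$, also select $(\ell,B(a,i))$ for every line $\ell\subseteq\Pi_a$ of type $(j(i),a_{j(i)})$. This uses $|P|-k^D+(h+1)k^{D-1}=r$ sensors and misses only $m_a$.

Conversely, let $X\in\mathcal A$ monitor all critical components, and let $O$ be the set of points whose point locations are not in $X$. Any four or fewer points of $O$ lie in a common $\Pi_{a'}$. Hence $O$ has at most one point for each $p$, so $|O|\le k^D$. Call a line *rich* if it has at least two points in $O$. Two rich lines with the same index $j$ have the same type. We can therefore choose a word $a$ such that every rich line has type $(j,a_j)$ for some $j$.

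If $(\ell,B)$ is a location and $\ell$ is rich, then $a1\notin B$. Indeed, $B=B(a',i)$ for some $a',i$ with $a'_{j(i)}=a_{j(i)}$, so $a1$ and $a'1$ agree in position $i$. Being a prefix set that avoids $a1$, the set $B$ lies within one of $B(a,1),\dots,B(a,h+1)$.

Let each line location in $X$ give a charge to every point of $O$ on its line. The charge is $1/k$ if the line is rich, and 1 otherwise. Each location gives at most 1 in total. A point of $O$ that receives no unit charge needs at least $h+1=k-1$ rich line locations to monitor its critical pairs. Therefore

$$
r\ge|X|\ge|P|-|O|+\frac{k-1}k|O|\ge r.
$$

Equality gives $|O|=k^D$, which implies $\mathbf0\in O$. It also shows that no unit charge is given, so every line location of $X$ through $\mathbf0$ has a rich line. Thus $X$ misses $m_a$, and it monitors $(\mathbf0,a0)$ from a location of the form $(\ell,\{a0\})$.

It follows that $n^*=r+1\le k^DM^2=2^{O(D\log D)}$. With the levels of Lemma 2, every optimal strategy uses a location $(\ell,\{a0\})$ for every word $a$. Hence $\kappa^*\ge2^h\ge2^{D^2\log_2D}$, which gives the claimed bound as $D\to\infty$.

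*There is no obstruction of order 12.* Every component of frequency at least 5 is a pair. On pairs, each location monitors a product $\ell\times B$, where $\ell$ is a line or a single point and $B$ is a prefix set.

We first rule out a co-matching of order 3 on pairs. Suppose that $\ell_j\times B_j$ contains $(s_i,\zeta_i)$ exactly when $i\ne j$. The sets $B_j$ intersect pairwise, so they form a chain; let $B_1$ be the smallest. Then $\zeta_2,\zeta_3$ lie in all three, which forces $s_2\notin\ell_2$ and $s_3\notin\ell_3$. Hence $s_1,s_2,s_3$ are distinct and not collinear. The lines $\ell_1,\ell_2,\ell_3$ joining them have three distinct coplanar directions, which is impossible.

This excludes co-matchings of order 12, since all their components are pairs. In a near-pencil of order 12, the component $u_0$ is a pair, so at most one point location monitors it. We may thus assume that $x_1,x_2$ are line locations, so that $u_1,u_2$ are pairs. Then $x_0,x_1,x_2$ and $u_0,u_1,u_2$ form the co-matching just excluded.

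Finally, consider a double ladder of order 12, where $x_j$ monitors the pairs in $\ell_j\times B_j$. The components $u_5,\dots,u_8$ and $v_5,v_6,v_7$ are pairs. The locations $x_5,\dots,x_8$ all monitor $u_8=(s,\zeta)$, so $B_5,\dots,B_8$ form a chain and $\ell_5,\dots,\ell_8$ contain $s$. The components $u_5,v_5$ then force $\ell_5\ne\ell_6$, and $u_7,v_7$ force $\ell_7\ne\ell_8$. Thus $\ell_5\cap\ell_6=\ell_7\cap\ell_8=\{s\}$, and both $u_6$ and $v_6$ have first coordinate $s$. But $u_6\in U_{x_6}\setminus U_{x_7}$ and $v_6\in U_{x_7}\setminus U_{x_6}$, although $B_6$ and $B_7$ are nested. This is a contradiction. ∎

### Proof of Theorem 2

By Lemma 1(a), it suffices to bound the union of the $w$-optimal positionings. Each leaves the same weight $L>0$ unmonitored. If $r=1$, each $w$-optimal location monitors weight at least $w(\mathcal U)/n^*$, so there are at most $dn^*$ of them. Assume that $r\ge2$, and put $K=1+1/\epsilon$.

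*Ordering the positionings.* For a $w$-optimal $X$, define the gain from $k$ additional sensors by

$$
G_X(k)=\max_{|Z|\le k}w(U_Z\setminus U_X).
$$

The ratio $G_X(k)/k$ is nonincreasing in $k$. To see this, assign each gained component to one location of $Z$ and keep the locations with the largest assigned weights. Also, $G_X(n^*)=L$.

Start with any $w$-optimal $X_0$, and let $Q_0=X_0$. At step $i\ge1$, each $w$-optimal $X\not\subseteq Q_{i-1}$ has the *price* $G_X(m)/m$, where $m=|X\setminus Q_{i-1}|$. Choose $X_i$ of least price $p_i$, and set

$$
J_i=X_i\setminus Q_{i-1},\qquad m_i=|J_i|,\qquad Q_i=Q_{i-1}\cup J_i.
$$

The process ends with the union $Q$ of all $w$-optimal positionings. The price of a fixed positioning cannot decrease as $Q_i$ grows, so

$$
L/n^*\le p_1\le p_2\le\cdots.\tag{3}
$$

*Partitioning the components.* After step $i$, each component is in exactly one of the following:

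- a *cell* $(S,E)$, where $S\subseteq Q_i$, $1\le|S|\le d-1$, and every location of $S$ monitors all of $E$;
- the *pool*;
- the *retired* components, which are monitored only from locations in $Q_i$.

We *split* $(S,E)$ by a positioning $X$ disjoint from $S$ as follows. Move $E\setminus U_X$ to the pool. Partition the rest of $E$ into sets $E_x\subseteq U_x$ for $x\in X$. If $|S|\le d-2$, form the cells $(S\cup\{x\},E_x)$. If $|S|=d-1$, retire each $E_x$; this is valid because $S\cup\{x\}$ then contains all locations that monitor its components.

At step 0, split $(\emptyset,\mathcal U)$ by $X_0$. At step $i\ge1$, consider the existing cells with $S\cap X_i=\emptyset$. Call such a cell *light* if $w(E\setminus U_{X_i})\le Kp_i$, and *heavy* otherwise. Split each light cell by $X_i$. Let $l_i$ and $h_i$ be the numbers of light and heavy cells, and let $\mathcal P_i$ be the pool before step $i$.

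*Two inequalities.* First,

$$
h_i\le m_i/K.\tag{4}
$$

Indeed, take $k=\min(h_i,m_i)$ heavy cells and one location from the set $S$ of each. The cells have disjoint component sets, so $kKp_i\le G_{X_i}(m_i)=m_ip_i$. Hence $k\le m_i/K<m_i$, and so $k=h_i$.

Second,

$$
m_i\le l_i+h_i+\frac{w(\mathcal P_i\cap U_{J_i})}{p_i}.\tag{5}
$$

To prove this, let $k=m_i-l_i-h_i$, which we may assume is positive. Form $X'$ from $X_i$ by removing $J_i$, adding one location of $S$ for each light or heavy cell, and adding a set that attains $G_{X_i}(k)$. Then $|X'|\le r$, and the newly monitored weight is at least $G_{X_i}(k)\ge kp_i$.

Consider a component of $U_{X_i}\setminus U_{X'}$, and its place in the partition before step $i$. It is monitored from $J_i$, so it is not retired. It is not in a cell either, because $X'$ meets the set $S$ of every cell. This holds by construction for light and heavy cells. For any other cell, $S\subseteq Q_{i-1}$ meets $X_i$, and hence meets $X_i\setminus J_i$. So the component lies in $\mathcal P_i\cap U_{J_i}$. The optimality of $X_i$ now gives $kp_i\le w(\mathcal P_i\cap U_{J_i})$, which is (5).

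*Summation.* At most $r^j$ cells with $|S|=j$ are ever created, and each is split at most once. Hence $\sum_il_i\le\sum_{j=1}^{d-1}r^j$.

A component pooled by splitting $(S,E)$ lies in $U_{J_i}$ for at most $d-|S|$ later steps, since those sets $J_i$ are disjoint from each other and from $S$. By (3), a light cell therefore contributes at most $K(d-|S|)$ to $\sum_iw(\mathcal P_i\cap U_{J_i})/p_i$. Step 0 pools weight $L$ and contributes at most $dn^*$. Summing (5) and using (4), we obtain

$$
\Big(1-\frac1K\Big)\sum_im_i\le dn^*+\sum_{j=1}^{d-1}\big(1+K(d-j)\big)r^j\le dn^*+(2+4K)r^{d-1},
$$

where the last step uses $r\ge2$. Since $1-1/K=1/(1+\epsilon)$ and $|Q|\le r+\sum_im_i$,

$$
|Q|\le(1+\epsilon)dn^*+\Big(11+6\epsilon+\frac4\epsilon\Big)r^{d-1}\le(1+\epsilon)dn^*+\frac{21}\epsilon r^{d-1}.\qquad∎
$$

### Proof of Proposition 3

For the first instance, let $N=dn-1$ and index both locations and components by $\mathbb Z_N$. Component $i$ has level 0 and is monitored from $i,\dots,i+d-1$. Then $n^*=n$. Since $rd\le N$, a random rotation of $r$ locations with disjoint monitoring sets achieves $rd/N$.

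The marginal probabilities $\rho_i$ of any optimal strategy thus satisfy $\rho_i+\dots+\rho_{i+d-1}\ge rd/N$ for every $i$. The left sides sum to at most $rd$, so all these inequalities are tight, and $\rho_i=\rho_{i+d}$. Since $\gcd(d,N)=1$, every $\rho_i$ equals $r/N$. Hence $\kappa^*=N$.

For the second instance, we may assume $r\ge3$, since otherwise the claimed bound is 1. First let $r=2k+1$. Take a set $V$ of $k+d-1$ locations and a disjoint copy $V'$. For each $(d-1)$-subset $S$ of $V$, with copy $S'$, add a location $x_S$. We specify each component by the set of locations that monitor it. The critical components are the $d$-subsets of $V$, the $d$-subsets of $V'$, and all sets $S\cup\{x_S\}$ and $S'\cup\{x_S\}$. The marker $m_S$ is monitored exactly from $S$.

The positioning $X_S=(V\setminus S)\cup(V'\setminus S')\cup\{x_S\}$ misses only $m_S$. Conversely, a positioning that monitors all critical components has at least $k$ locations in each of $V$ and $V'$. It therefore has exactly $k$ in one of them, say $V\setminus S$. It must then contain $x_S$, which leaves exactly $k$ locations $V'\setminus T'$. It must also contain $x_T$, so $T=S$ and the positioning is $X_S$. Thus $n^*=r+1$, and Lemma 2 forces all $\binom{k+d-1}{d-1}$ locations $x_S$ into the node basis.

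For $r=2k+2$, add one location that monitors only a new critical component. In either case, to reach $n^*=n$, add $n-r-1$ locations that each monitor only a new noncritical component. Lemma 2 applies as before. ∎
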